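\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{array}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ec}{\mathrm{E}_{\mathcal C}}
\newcommand{\Pc}{\mathrm{Pr}_{\mathcal C}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Age-Energy Optimal Decentralized Wake-up Control for Poisson Sources Synchronized in Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that sleeps to save energy cannot see how stale its sources have become, so it must be woken on the basis of local information. We study this problem for any number of independent Poisson sources with arbitrary rates and increasing convex age-of-synchronization (AoS) penalties. We assume that wake-up signals are reliable and instantaneous, and that each wake-up starts a round that synchronizes all the sources, with timing and energy that do not depend on the updates. For every weighted sum of penalty and power, we find an exactly optimal policy among those in which a single signal wakes the server: each source compares an index of its own AoS with a common nonincreasing threshold. Its cost is at most $1.35$ times that of the best controller that observes all the sources. With $N$ signals per wake-up, a pulse counter achieves the factor $1+1/N$, and the order $1/N$ cannot be improved when the sources do not overhear each other. In contrast, counting packets or using timers can lose an unbounded factor with two weighted sources.
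\end{abstract}

\section{Introduction}
A status update system is useful only if the monitor learns quickly that a source has changed. Age-of-information (AoI) \cite{aoi} measures how old the monitor's data is. Age-of-synchronization (AoS) \cite{aos} measures how long the monitor has been missing a change, and so it does not penalize a source that has nothing to report. It is therefore the natural metric for databases, caches and alarms.

In these applications the server often has no work, and it can save energy by sleeping. Waking it often wastes energy, while waking it late increases the AoS. With many sources there is a further difficulty. The right time to wake up depends on all of them, but each source knows only its own state, and the main receiver of the server is off. What typically remains is a wake-up radio \cite{wur}, through which any source can send a short signal. Two questions follow. When should a source signal? How much is lost because nobody sees the whole system?

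The trade-off between AoS and energy under wake-up control was introduced by Huang and Gong \cite{hg}. They evaluated the N-policy, which counts packets, and two timer policies for one source, and observed numerically that the N-policy is the best of the three. Ref.~\cite{gh} extended this evaluation to several sources. Sleep schemes for a multi-source server under AoI were compared in \cite{xu}, and the sleep rates of sources that contend for a channel were optimized in \cite{bedewy}. None of these works optimizes the wake-up time of the server over all the rules that use local information.

With full information, the problem is a stochastic clearing problem \cite{stidham}, and the classical monotone stopping argument \cite{crs} solves it; see \cite{sun} for similar threshold rules under AoI. With local information it is a team problem, in which the thresholds of the agents are usually determined by coupled dynamic programs \cite{tv}. Local triggers need not perform well. For Brownian agents, Ref.~\cite{meister} showed that fixed local thresholds are worse than a timer in large networks. The number of messages needed to detect that a distributed sum crosses a level was studied in \cite{cmy}, and distributed trade-offs between reporting cost and delay in \cite{chau}, both for worst-case inputs.

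In this paper, we answer both questions for independent Poisson sources with increasing convex penalties. We assume that each wake-up starts a round that synchronizes every source, and that the timing and energy of the round do not depend on the updates. We first derive an exactly optimal single-signal policy (Theorem~\ref{th:one}). We then prove that it is within a factor $1.35$ of the full-information optimum, whatever the number of sources, their rates and their penalties (Theorem~\ref{th:price}). Next, we show that the worst-case factor with $N$ signals, which only the server hears, is $1+\Theta(1/N)$. This order is achieved by an N-policy that counts quanta of penalty (Theorem~\ref{th:N}). Finally, we show that counting packets has no such guarantee. To our knowledge, Theorems~\ref{th:one}--\ref{th:N} are new.

\section{System Model}
We consider $M$ sources, one server and one monitor. Source $i$ generates updates as a Poisson process of rate $\lambda_i>0$, independently of the other sources. We write $x^+=\max(x,0)$.

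\begin{definition}
\emph{Source $i$ is out of sync if it has generated an update since it was last synchronized. Its AoS $\Delta_i(t)$ is then the time since the first such update, and is zero otherwise \cite{aos}.}
\end{definition}

While source $i$ is out of sync, it incurs a penalty at rate $f_i(\Delta_i(t))$. We set $f_i(a)=0$ for $a<0$, and assume throughout that the penalties are regular in the following sense.

\begin{definition}
\emph{The penalty $f_i$ is regular if
\begin{equation}
f_i(a)=u_i(a)+\lambda_i\int_0^a u_i(s)\,ds,\qquad a\ge0,
\label{eq:reg}
\end{equation}
for a continuous, nonnegative, strictly increasing function $u_i$.}
\end{definition}

Every convex, strictly increasing $f_i$ with $f_i(0)=0$ is regular. Indeed, $u_i(a)=\int_0^a e^{-\lambda_i s}f_i'(a-s)\,ds$ is strictly increasing and satisfies $u_i'+\lambda_iu_i=f_i'$ almost everywhere. The main example is the weighted AoS $f_i(a)=w_ia$, for which $u_i(a)=w_i(1-e^{-\lambda_ia})/\lambda_i$.

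The server alternates between sleep, at power $P_{\rm S}\ge0$, and \emph{rounds}. A round comprises the wake-up and busy states. If it starts at time $s$, then the monitor obtains the current state of source $i$ at time $s+L_i$, and the server returns to sleep at time $s+L$, where $0\le L_i\le L$. The vectors $(L_1,\dots,L_M,L)$ are i.i.d.\ over rounds, with an arbitrary joint distribution. Each is independent of the updates and of all the decisions made up to the start of its round. A round uses mean energy $\mathcal E>0$ and is carried out in full, whichever sources are out of sync. We assume $\E\int_0^{a+L+L'}f_i(s)\,ds<\infty$ for all $i$ and $a$, where $L'$ is an independent copy of $L$. For the weighted AoS this means $\E[L^2]<\infty$.

For example, let $\Theta$ be the wake-up time and let $B,B_1,B_2,\dots$ be service times. A joint transfer of all the sources has $L_i=L=\Theta+B$. Polling in a fixed order has $L_i=\Theta+B_1+\dots+B_i$ and $L=L_M$. For $M=1$ and exponential $\Theta$ and $B$, we obtain the preemptive server of \cite{hg} with zero idle time, except that a wake-up with no pending packet also runs a round.

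A \emph{cycle} is a sleep period together with the round that follows it. The first cycle starts at the end of a round. For a weight $\beta>0$, the cost of a cycle is $\beta$ times its energy, plus the penalty that each source incurs between its previous synchronization and the one in this cycle. We minimize
\begin{equation}
J=\limsup_{m\to\infty}\frac{\E[\text{cost of the first $m$ cycles}]}{\E[\text{duration of the first $m$ cycles}]},
\end{equation}
which is the average penalty plus $\beta$ times the average power.

\subsection{Wake-up Policy}
Within a cycle, we measure time $t$ from the start of the sleep period. Source $i$ was last synchronized at time $-h_i$, where $h_i$ is the value of $L-L_i$ in the previous round. With $\bar h=\max_ih_i$, we have
\begin{equation}
\E[\bar h]\le \E[L].
\label{eq:h}
\end{equation}
The first update of source $i$ after time $-h_i$ occurs at time $-h_i+X_i$, so that $\Delta_i(t)=(t+h_i-X_i)^+$.

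All parties have a clock and know the \emph{common information} $\mathcal C$. It contains the $h_i$ and shared random variables. It may also contain the earlier cycles and the updates of each source up to its last synchronization, although the policies that we construct do not use them. Given $\mathcal C$, the later updates form independent Poisson processes, and the $X_i$ are independent and exponential with rates $\lambda_i$.

In each cycle, a policy chooses a wake-up time $\tau\ge0$ with $\E[\tau]<\infty$. We consider three classes.
\begin{itemize}
\item \textit{\textbf{Full-information}}: The time $\tau$ is chosen causally from $\mathcal C$ and the updates of all the sources.
\item \textit{\textbf{$N$-signal}}: Each source sends signals causally, based on $\mathcal C$, its own updates and private random variables. Signals are reliable and instantaneous, may carry any content, and are heard only by the server. The server chooses $\tau$ causally from $\mathcal C$ and the signals, no later than the $N^{th}$ signal. Simultaneous signals are all counted. The energy of the signals is not charged separately.
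\item \textit{\textbf{Single-signal}}: This is the case $N=1$. The server wakes up when some source signals, or when a timer determined by $\mathcal C$ expires.
\end{itemize}
We denote the infimum of $J$ over these classes by $J_\infty$, $J_N$ and $J_1$, respectively. Clearly, $J_\infty\le J_N\le J_1$.

\section{Analysis with Optimal Stopping}
In this section, we first reduce the problem to a stopping problem within one cycle. We then analyze the three classes of policies in turn.

\subsection{Stopping Formulation}
For $a\ge0$, define the \emph{index} $I_i$ and two related functions by
\begin{subequations}
\begin{align}
I_i(a)&=\E[u_i(a+L_i)],\\
\Phi_i(a)&=\lambda_i\int_0^aI_i(s)\,ds,\\
g_i(a)&=I_i(a)+\Phi_i(a),
\end{align}
\end{subequations}
and let $g_i(a)=0$ for $a<0$. On $[0,\infty)$, all three are continuous and strictly increasing, and $g_i$ is unbounded. By (\ref{eq:reg}), $e^{\lambda_is}f_i(s)$ is the derivative of $e^{\lambda_is}\int_0^su_i$. The same relation holds between $g_i$ and $I_i$. Integrating over $[0,a]$ gives
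\begin{equation}
\E[f_i(a-X_i)]=\lambda_i\!\int_0^a\! u_i(s)\,ds,\quad \E[g_i(a-X_i)]=\Phi_i(a).
\label{eq:mean}
\end{equation}

For all $t\ge0$, define the nondecreasing processes
\begin{equation}
Y_i(t)=g_i(t+h_i-X_i),\qquad S(t)=\sum\nolimits_iY_i(t).
\end{equation}
The next lemma shows that $S(t)$ is the variable part of the marginal cost of sleeping longer. It uses the constants
\begin{align*}
J_0&=\beta P_{\rm S}+\sum\nolimits_i\E[f_i(L_i-X_i)],\\
K&=\beta\mathcal E+\sum\nolimits_i\E\int_0^{h_i+L_i}\!f_i(s-X_i)\,ds-J_0\E[L],
\end{align*}
and the quantity
\begin{equation}
R(\tau,\gamma)=\int_0^\infty\E\big[(\gamma-S(t))\ind\{\tau>t\}\big]\,dt.
\label{eq:R}
\end{equation}

\begin{lemma}\label{lem:cycle}
For every policy, every cycle and every real $\gamma$,
\begin{equation}
\E[\text{cost}]-(J_0+\gamma)\E[\tau+L]=K-\gamma\E[L]-R(\tau,\gamma).
\label{eq:cycle}
\end{equation}
\end{lemma}
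\begin{IEEEproof}
The penalty of source $i$ in the cycle is
\[
\int_0^{h_i+L_i}\!f_i(s-X_i)\,ds+\int_0^\tau\! f_i(t+h_i+L_i-X_i)\,dt.
\]
Condition the second integrand on the history up to time $t$. If source $i$ is in sync, the result is $\E[f_i(L_i-X_i)]$ by memorylessness. If it is out of sync with AoS $a$, the result is $\E[f_i(a+L_i)]$, which equals $\E[f_i(L_i-X_i)]+g_i(a)$ by (\ref{eq:reg}) and (\ref{eq:mean}). Summing over $i$ and adding $\beta(\mathcal E+P_{\rm S}\E[\tau])$ gives the expected cost $K+J_0\E[\tau+L]+\E\int_0^\tau S(t)\,dt$.
\end{IEEEproof}

If $K\le0$, then $\E[L]>0$. Taking $\gamma=K/\E[L]\le0$ in (\ref{eq:cycle}) shows that $\tau=0$ is optimal in every class, so that $J_1=J_\infty$. From now on we assume $K>0$.

For $N\in\{1,2,\dots,\infty\}$ and $\gamma\ge0$, let $V_N(\gamma)$ be the supremum of $R(\tau,\gamma)$ over the corresponding class. It is the same in every cycle, since the $h_i$ have a fixed joint distribution and the rest of $\mathcal C$ acts only as shared randomness. It is finite, since $S$ reaches $\gamma$ no later than $X_1$ plus a constant. It is convex as a supremum of affine functions, and $V_N(0)=0$. It is positive for $\gamma>0$, because each source can signal as soon as it is out of sync. Hence $V_N$ is continuous, strictly increasing and unbounded. The next lemma is the usual treatment of a ratio objective \cite{dink}.

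\begin{lemma}\label{lem:root}
We have $J_N=J_0+\gamma_N$, where $\gamma_N>0$ is the unique solution of
\begin{equation}
\gamma\E[L]+V_N(\gamma)=K.
\label{eq:root}
\end{equation}
If a rule satisfies $\gamma\E[L]+R(\tau,\gamma)\ge K$, then using it in every cycle gives $J\le J_0+\gamma$.
\end{lemma}
\begin{IEEEproof}
The second claim follows from (\ref{eq:cycle}). The class contains such a rule for every $\gamma>\gamma_N$, so $J_N\le J_0+\gamma_N$. For $\gamma=\gamma_N$, the right side of (\ref{eq:cycle}) is nonnegative in every cycle. Summing over the cycles gives $J_N\ge J_0+\gamma_N$.
\end{IEEEproof}

\subsection{Analysis of the Wake-up Policies}
We write $\Ec$ and $\Pc$ for expectation and probability given $\mathcal C$. Under this conditioning, the $h_i$ are constants and the $Y_i$ are independent.

\subsubsection{Full-information policy}
This benchmark is the classical monotone case \cite{crs}. Let
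\begin{equation}
c_\gamma(t)=\Ec[(\gamma-S(t))^+].
\end{equation}
We always have $(\gamma-S(t))\ind\{\tau>t\}\le(\gamma-S(t))^+$. Since $S$ is nondecreasing, equality holds for $\tau=\inf\{t\ge0:S(t)\ge\gamma\}$. Therefore,
\begin{equation}
V_\infty(\gamma)=\E\int_0^\infty c_\gamma(t)\,dt,
\label{eq:Vinf}
\end{equation}
and it is optimal to wake up when $S(t)$ reaches $\gamma_\infty$.

\subsubsection{Single-signal policy}
No single source can evaluate $S(t)$. To describe what it should do instead, let $A_i(b)=\inf\{a\ge0:I_i(a)\ge b\}$, with $\inf\emptyset=\infty$. For $\gamma>0$ and $t\ge0$, let $b_\gamma(t)$ be the solution $b$ of
\begin{equation}
b+\sum\nolimits_i\Phi_i\big(\min\{t+h_i,A_i(b)\}\big)=\gamma.
\label{eq:b}
\end{equation}
The left side is continuous in $(t,b)$, strictly increasing in $b$ and nondecreasing in $t$. It tends to zero as $b\to0$, uniformly in $t$ and the $h_i$. Thus $b_\gamma(t)$ is unique, continuous and nonincreasing in $t$, and it lies in $[b_{\min},\gamma]$ for a constant $b_{\min}>0$.

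For $t\ge-\bar h$ and $b>0$, we also define
\begin{align}
H(t,b)&=\sum\nolimits_i\lambda_i\int_0^{(t+h_i)^+}\!\min\{I_i(a)/b,1\}\,da,\label{eq:H}\\
d_\gamma(t)&=\inf_{b>0}\ b\exp\{\gamma/b-1-H(t,b)\}.\label{eq:d}
\end{align}

\begin{theorem}\label{th:one}
For Poisson sources with regular penalties that are synchronized in rounds,
\begin{equation}
V_1(\gamma)=\E\int_0^\infty d_\gamma(t)\,dt,\qquad\gamma>0.
\label{eq:V1}
\end{equation}
If $K>0$, then the following policy is optimal among all single-signal policies. The server uses no timer, and source $i$ signals at the first time $t\ge0$ at which it is out of sync and
\begin{equation}
I_i(\Delta_i(t))\ge b_{\gamma_1}(t).
\label{eq:rule}
\end{equation}
\end{theorem}
\begin{IEEEproof}
We bound the integrand of (\ref{eq:R}) separately for each $t$. We then show that one rule attains all these bounds at once.

\emph{Converse.} Fix a single-signal policy, $\mathcal C$, $t\ge0$ and $b>0$, and put $r_i=t+h_i$. Let $F_i$ be the event that source $i$ is silent up to time $t$, and let $p_i=\Pc(F_i)$. If the timer has expired or some $p_i$ is zero, then $\Ec[(\gamma-S(t))\ind\{\tau>t\}]=0\le d_\gamma(t)$. Otherwise, $\{\tau>t\}=\bigcap_iF_i$. Let $m_i=\Ec[Y_i(t)\mid F_i]$. By independence and the inequality $z\le be^{z/b-1}$,
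\begin{align}
\Ec[(\gamma-S(t))\ind\{\tau>t\}]&=\Big(\gamma-\sum_im_i\Big)\prod_ip_i\label{eq:prod}\\
&\le be^{\gamma/b-1}\prod_ip_ie^{-m_i/b}.\nonumber
\end{align}
The sources are now decoupled. We claim that
\begin{equation}
-\ln p_i+\frac{m_i}{b}\ge\lambda_i\int_0^{r_i}\min\{I_i(s)/b,1\}\,ds.
\label{eq:local}
\end{equation}
This is clear if $p_i\le e^{-\lambda_ir_i}$. Otherwise, $p_i=e^{-\lambda_i(r_i-a)}$ for some $a\in(0,r_i]$. Since $Y_i(t)$ is nonincreasing in $X_i$, the event $\{X_i>r_i-a\}$ gives it the smallest conditional mean among all events of probability $p_i$. By memorylessness and (\ref{eq:mean}), that mean is $\Phi_i(a)$. So the left side of (\ref{eq:local}) is at least $\lambda_i(r_i-a)+\lambda_i\int_0^aI_i(s)/b\,ds$, which proves the claim. Substituting (\ref{eq:local}) and taking the infimum over $b$ shows that (\ref{eq:prod}) is at most $d_\gamma(t)$.

\emph{Achievability.} Consider rule (\ref{eq:rule}) with threshold $b_\gamma$. Its signaling condition is $t+h_i-X_i\ge A_i(b_\gamma(t))$. The left side increases with $t$ and the right side does not, so the condition remains true once it holds. Fix $t$, and put $b=b_\gamma(t)$ and $a_i=\min\{r_i,A_i(b)\}$. Then $F_i=\{X_i>r_i-a_i\}$ up to a null set. Hence $p_i=e^{-\lambda_i(r_i-a_i)}$ and $m_i=\Phi_i(a_i)$. By (\ref{eq:b}), the value of (\ref{eq:prod}) is $b\prod_ip_i$. Moreover, $I_i\le b$ on $[0,a_i)$ and $I_i\ge b$ on $(a_i,r_i]$, so
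\[
H(t,b)=\sum_i\Big(\frac{\Phi_i(a_i)}{b}-\ln p_i\Big)=\frac{\gamma}{b}-1-\sum_i\ln p_i.
\]
Thus $b\prod_ip_i=be^{\gamma/b-1-H(t,b)}\ge d_\gamma(t)$, and the bound is attained for every $t$. Finally, $b_{\min}\Pc(\tau>t)\le b\prod_ip_i\le c_\gamma(t)$, so $\E[\tau]<\infty$. This proves (\ref{eq:V1}), and Lemma~\ref{lem:root} gives the optimality of (\ref{eq:rule}).
\end{IEEEproof}

The policy is thus determined by the scalar equations (\ref{eq:root}) and (\ref{eq:b}), however many sources there are. The threshold is $\gamma_1$ minus the expected value of $S(t)$ given that nobody has signaled. The index $I_i(a)=g_i(a)-\Phi_i(a)$ is the amount by which a source at its signaling age exceeds what its silence suggests. A source signals when this excess uses up the remaining margin.

For the weighted AoS, we have
\begin{equation}
I_i(a)=\frac{w_i}{\lambda_i}\big(1-e^{-\lambda_ia}\E[e^{-\lambda_iL_i}]\big)
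\end{equation}
and $g_i(a)=w_ia+I_i(0)$. So source $i$ stays silent, whatever its AoS, as long as the threshold is at least $w_i/\lambda_i$. Among sources of equal weight, this applies first to those that change most often, which are the ones that dominate a packet counter.

\subsubsection{Price of a single signal}
We now compare (\ref{eq:Vinf}) with (\ref{eq:V1}). Formula (\ref{eq:d}) has the form of a Chernoff bound, with $\min\{x,1\}$ in place of $1-e^{-x}$. The comparison of these two functions is familiar from correlation gap arguments \cite{adsy}. Here, the resulting loss in the exponent can be absorbed by rescaling time.

\begin{theorem}\label{th:price}
For any number of Poisson sources with regular penalties that are synchronized in rounds, and any $\beta>0$,
\begin{equation}
J_1\le1.35\,J_\infty.
\end{equation}
Over all regular penalties, the constant cannot be replaced by any number below $2/\sqrt3\approx1.155$.
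\end{theorem}
\begin{IEEEproof}
Let $\alpha=27/20$. Since $e^{1.35}>3.8574>27/7$, we have $1-e^{-\alpha}>1/\alpha$. By concavity and monotonicity,
\begin{equation}
1-e^{-\alpha x}\ge\min\{x,1\}/\alpha,\qquad x\ge0.
\label{eq:alpha}
\end{equation}

Fix $t\ge0$ and $b>0$. Let $Z_i$ be the sum of $I_i(t-T)$ over all the update times $T\in(-h_i,t]$ of source $i$. If the first of these updates has age $a$, then it contributes $I_i(a)$, and the later ones contribute $\Phi_i(a)$ on average. Hence $Y_i(t)=\Ec[Z_i\mid X_i]$. Jensen's inequality and the Laplace functional of the Poisson process \cite{kingman} give, for $\nu>0$,
\begin{align*}
\Ec[e^{-\nu Y_i(t)}]&\le\Ec[e^{-\nu Z_i}]\\
&=\exp\Big\{-\lambda_i\int_0^{t+h_i}\big(1-e^{-\nu I_i(a)}\big)da\Big\}.
\end{align*}
Take $\nu=\alpha/b$. Using $z^+\le e^{\nu z-1}/\nu$, independence and (\ref{eq:alpha}), we obtain
\begin{equation}
c_\gamma(t)\le\frac{b}{\alpha}\exp\Big\{\frac{\alpha\gamma}{b}-1-\frac{H(t,b)}{\alpha}\Big\}.
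\label{eq:cher}
\end{equation}

Each $I_i$ is nonnegative and increasing, so $H(\cdot,b)$ is convex on $[-\bar h,\infty)$. It vanishes at $-\bar h$. Therefore $H(t,b)/\alpha\ge H(t',b)$, where $t'=-\bar h+(t+\bar h)/\alpha$. Taking the infimum over $b$ in (\ref{eq:cher}) gives $c_\gamma(t)\le d_{\alpha\gamma}(t')/\alpha$. Also, $d_{\alpha\gamma}\le\alpha\gamma$, by the choice $b=\alpha\gamma$ in (\ref{eq:d}). Hence
\begin{align*}
\int_0^\infty c_\gamma(t)\,dt&\le\int_{-(1-1/\alpha)\bar h}^\infty d_{\alpha\gamma}(t')\,dt'\\
&\le(\alpha-1)\gamma\bar h+\int_0^\infty d_{\alpha\gamma}(t')\,dt'.
\end{align*}
Taking expectations and using (\ref{eq:h}), we get
\[
\gamma\E[L]+V_\infty(\gamma)\le\alpha\gamma\E[L]+V_1(\alpha\gamma).
\]
With $\gamma=\gamma_\infty$, this shows $\gamma_1\le\alpha\gamma_\infty$. Since $J_0\ge0$, it follows that $J_1\le\alpha J_\infty$.

For the lower bound, let $L=0$, $P_{\rm S}=0$ and $\beta\mathcal E=2$, so that $J_0=0$ and $K=2$. Let $\lambda_i=1/M$ and $u_i(a)=1+a/M$. Then $H(t,b)\ge t\min\{1/b,1\}$. For $\gamma\ge1$, the choice $b=\max\{\gamma-t,1\}$ in (\ref{eq:d}) gives
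\[
V_1(\gamma)\le\int_0^{\gamma-1}\!(\gamma-t)\,dt+\int_{\gamma-1}^\infty\! e^{\gamma-1-t}\,dt=\frac{\gamma^2+1}{2}.
\]
So $J_1\ge\sqrt3$. As $M\to\infty$, $S(t)$ converges in distribution to a Poisson variable with mean $t$. For $3/2<\gamma<2$, Fatou's lemma gives
\[
\liminf_{M\to\infty}V_\infty(\gamma)\ge\int_0^\infty\! e^{-t}\big(\gamma+(\gamma-1)t\big)dt=2\gamma-1>2.
\]
Hence $\limsup_{M\to\infty}J_\infty\le3/2$, which proves the claim.
\end{IEEEproof}

The penalty in this lower bound jumps at the first missed update. For the weighted AoS alone, the worst ratio may be smaller than $2/\sqrt3$.

Theorem~\ref{th:price} also compares the two trade-off curves. Consider policies that use the same rule in every cycle. The pairs of average penalty and average power achieved with a single signal form a convex set, because rules can be mixed with a shared coin. Suppose that a full-information policy achieves the pair $(\bar\Delta,\bar P)$. Then, for each $\epsilon>0$, some single-signal policy has penalty at most $1.35\bar\Delta+\epsilon$ and power at most $1.35\bar P+\epsilon$. Otherwise, a line with nonnegative normal would strictly separate $1.35(\bar\Delta,\bar P)$ from the convex set. Slightly increasing both coordinates of the normal preserves the separation, and gives a $\beta>0$ that contradicts the theorem.

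\subsubsection{$N$-signal policy}
With more signals, the counter of the N-policy in \cite{hg} is enough, provided that it counts quanta of $S(t)$. We use dithered quantization \cite{dither}; randomized counting also appears in \cite{cmy}. Let $q=\gamma_\infty/N$. In each cycle, source $i$ draws a private $U_i$ uniformly from $[0,1)$. It sends identical pulses so that their number by time $t\ge0$ is
\begin{equation}
Q_i(t)=\lfloor Y_i(t)/q+U_i\rfloor.
\label{eq:Q}
\end{equation}
The server wakes up at the $N^{th}$ pulse. Each count is unbiased, but the event that the server is still asleep favors the counts that were rounded down. The next lemma bounds this bias by the rate at which the counts grow.

\begin{lemma}\label{lem:dither}
Fix a source and drop its subscript. For $r>0$ and an integer $k\ge0$, let $Y=g(r-X)$ and $G_k(r)=\int_k^{k+1}\Pr(Y>y)\,dy$. Then $G_k$ is Lipschitz and
\begin{equation}
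\E[(Y-k)\ind\{k<Y<k+1\}]\le r\,G_k'(r).
\label{eq:dither}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\psi(y)=\inf\{a\ge0:g(a)>y\}$ for $y\ge0$. Then $\Pr(Y>y)=1-e^{-\lambda(r-\psi(y))^+}$. So $G_k$ is Lipschitz and
\[
G_k'(r)=\lambda e^{-\lambda r}\int_k^{k+1}e^{\lambda\psi(y)}\ind\{y<g(r)\}\,dy.
\]
Let $a_0=\psi(k)$ and $a_1=\min\{r,\psi(k+1)\}$. If $a_1\le a_0$, the left side of (\ref{eq:dither}) is zero. Otherwise, it equals
\[
\lambda e^{-\lambda r}\int_{a_0}^{a_1}(g(a)-k)e^{\lambda a}\,da.
\]
For $a\in[a_0,a_1]$, put $W(a)=\int_k^{g(a)}e^{\lambda\psi(y)}dy\ge0$. Then $G_k'(r)=\lambda e^{-\lambda r}W(a_1)$. By (\ref{eq:mean}) and the monotonicity of $I$,
\begin{align*}
(g(a)-k)e^{\lambda a}-W(a)&\le\int_0^{g(a)}\big(e^{\lambda a}-e^{\lambda\psi(y)}\big)dy\\
&=e^{\lambda a}\E[g(a-X)]\\
&=e^{\lambda a}\Phi(a)\le a\,e^{\lambda a}\lambda I(a).
\end{align*}
As Stieltjes measures, $dW=e^{\lambda a}dg\ge e^{\lambda a}\lambda I(a)\,da$. Therefore,
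\[
\int_{a_0}^{a_1}\!(g(a)-k)e^{\lambda a}da\le\int_{a_0}^{a_1}\!(W\,da+a\,dW)\le a_1W(a_1).
\]
Since $a_1\le r$, this proves (\ref{eq:dither}).
\end{IEEEproof}

\begin{theorem}\label{th:N}
For any number of Poisson sources with regular penalties that are synchronized in rounds, any $\beta>0$ and any $N\ge1$,
\begin{equation}
J_N\le(1+1/N)\,J_\infty.
\end{equation}
If $K>0$, the pulse policy (\ref{eq:Q}) satisfies this bound. Conversely, there is an absolute constant $\kappa>0$ such that, for every $N$, some system of identical sources with $f_i(a)=a$ has $J_N\ge(1+\kappa/N)J_\infty$.
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Choose the unit of cost so that $q=1$ and $\gamma_\infty=N$. Let $Q=\sum_iQ_i$ and $p(t)=\Pc(\tau>t)=\Pc(Q(t)<N)$. On $\{\tau>t\}$ we have $S(t)<N+M$, so $\E[\tau]$ and $R(\tau,N+1)$ are finite. Fix $t>0$ and omit it from the notation. For $0\le k<N$, let
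\[
\rho_{ik}=\Pc(Q-Q_i=N-1-k).
\]

Suppose that $Y_i=k+x$ with $0\le x<1$. Then $Q_i=k+1$ with probability $x$, and $Q_i=k$ otherwise. So the conditional mean of $(Y_i-Q_i)\ind\{Q<N\}$ is $x(1-x)\rho_{ik}$ if $k<N$, and zero otherwise. By Lemma~\ref{lem:dither},
\begin{equation}
\Ec[(S-Q)\ind\{Q<N\}]\le(t+\bar h)\sum_{i,k}\rho_{ik}G_{ik}'(t+h_i),
\label{eq:bias}
\end{equation}
where $G_{ik}$ is the function $G_k$ of source $i$.

Note that $G_{ik}(t+h_i)=\Pc(Q_i>k)$. By independence, $p(t)$ is a polynomial in these probabilities, and hence is Lipschitz. For each $i$,
\[
p(t)=\Pc(Q-Q_i<N)-\sum\nolimits_k\rho_{ik}\Pc(Q_i>k),
\]
so the partial derivatives of this polynomial are $-\rho_{ik}$. By the chain rule, the double sum in (\ref{eq:bias}) equals $-p'(t)$.

Given all the $Y_i$, the mean of $Q$ is $S$. So Jensen's inequality gives $\Ec[(N-Q)^+]\ge c_N(t)$. Writing $N+1-S=(N-Q)+1-(S-Q)$, we obtain
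\begin{align*}
&\Ec[(N+1-S)\ind\{Q<N\}]\\
&\qquad\ge c_N(t)+p(t)+(t+\bar h)p'(t)\\
&\qquad=c_N(t)+\frac{d}{dt}\big[(t+\bar h)p(t)\big].
\end{align*}
The integral of the last term over any interval $[0,T]$ is at least $-\bar h$. With (\ref{eq:h}), this gives $R(\tau,N+1)\ge V_\infty(N)-\E[L]$. Hence
\[
(N+1)\E[L]+R(\tau,N+1)\ge N\E[L]+V_\infty(N)=K.
\]
By Lemma~\ref{lem:root}, the pulse policy has cost at most $J_0+N+1\le(1+1/N)J_\infty$.

\emph{Converse.} Let $M=10^4N$, $\lambda_i=1$, $L=0$ and $P_{\rm S}=0$. Then $J_0=0$ and $Y_i(t)=(t-X_i)^+$. Let $\gamma=\E[S(1)]=M/e$, and choose $\beta\mathcal E=V_\infty(\gamma)$, so that $J_\infty=\gamma$. Fix an $N$-signal policy, $\mathcal C$, and $t\in[1,1+\delta]$, where $\delta=1/(50\sqrt M)$. Put $D=\E[S(t)]-S(t)$. Since $\gamma\le\E[S(t)]\le\gamma+M\delta$,
\begin{equation}
D-0.02\sqrt M\le\gamma-S(t)\le D.
\label{eq:D}
\end{equation}

We first bound $c_\gamma(t)$ from below. The variance of $D$ is $\sigma^2=M(1-2te^{-t}-e^{-2t})\ge0.128M$. Its independent centered summands are bounded by $t$, so $\E[D^4]\le3\sigma^4+t^2\sigma^2\le4\sigma^4$. H\"older's inequality gives $\E|D|\ge\sigma^3/\sqrt{\E[D^4]}\ge\sigma/2$. As $\E[D^+]=\E|D|/2$, (\ref{eq:D}) yields
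\begin{equation}
c_\gamma(t)\ge\sigma/4-0.02\sqrt M\ge0.069\sqrt M.
\label{eq:low}
\end{equation}

We next bound what the signals can achieve. Let $\pi_i$ be the probability that the rule of source $i$ sends a signal by time $t$, and let $m=\sum_i\pi_i$. On $\{\tau>t\}$, fewer than $N$ sources have signaled. If $m>2N$, Chebyshev's inequality gives $\Pc(\tau>t)\le m/(m-N)^2\le4/m$. So in all cases $m\Pc(\tau>t)\le4N$.

Let $\xi_i$ be the conditional mean of $Y_i(t)$ given $\mathcal C$ and the signals of source $i$ up to time $t$. The $\xi_i$ are independent given $\mathcal C$. Each lies in $[0,t]$ and is constant on the event that its source is silent, so its variance is at most $t^2\pi_i$. The event $\{\tau>t\}$ is determined by these signals. By (\ref{eq:D}) and the Cauchy--Schwarz inequality,
\begin{align}
&\Ec[(\gamma-S(t))\ind\{\tau>t\}]\nonumber\\
&\quad\le\Ec\Big[\sum\nolimits_i(\Ec[\xi_i]-\xi_i)\ind\{\tau>t\}\Big]\nonumber\\
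&\quad\le t\sqrt{m\Pc(\tau>t)}\le2t\sqrt N\le0.021\sqrt M.
\label{eq:up}
\end{align}

By (\ref{eq:low}) and (\ref{eq:up}), the integrand of (\ref{eq:R}) is below $c_\gamma(t)$ by at least $0.04\sqrt M$ on an interval of length $\delta$. It never exceeds $c_\gamma(t)$. Thus $V_N(\gamma)\le K-8\cdot10^{-4}$.

Finally, $S(t)\ge Mt-\sum_iX_i$, so the mean time for $S$ to reach $2\gamma$ is at most $1+2/e$. Hence $V_N(2\gamma)\le2\gamma(1+2/e)\le2M$. For $\eta=4\cdot10^{-4}/M$, convexity gives
\[
V_N((1+\eta)\gamma)\le V_N(\gamma)+\eta V_N(2\gamma)\le K.
\]
So $J_N\ge(1+\eta)J_\infty$, which is the claim with $\kappa=4\cdot10^{-8}$.
\end{IEEEproof}

\section{Examples}
In this section, we compare the above policies with packet counters and timers. All the values are computed from closed-form expressions.

We first take one source with $f_1(a)=a$ and $L_1=L$. The source can run the full-information rule itself, so $J_1=J_\infty$. For $K>0$, this rule signals when the AoS reaches a fixed value $a\ge0$, which gives
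\begin{equation}
\bar\Delta=\frac{\E[(a+L)^2]/2}{1/\lambda+a+\E[L]},\quad
\bar P=\frac{(1/\lambda+a)P_{\rm S}+\mathcal E}{1/\lambda+a+\E[L]}.
\end{equation}
Table~\ref{tab} compares it with the formulas of \cite{hg} at zero idle time. We use $\lambda=1$, exponential wake-up and service times with unit mean, and powers $1$, $0.5$ and $0$ in the busy, wake-up and sleep states. The three policies use the same power when $a=N-1=s$, where $s$ is the mean sleep period of the multi-sleep policy. The N-policy is close to optimal here, because its Erlang waiting time is not far from a constant.

\begin{table}[htbp]
\renewcommand\arraystretch{1.2}
\begin{center}
\caption{Average AoS of One Source at Equal Average Power.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$a$ & Power & Optimal & N-policy & Multi-sleep\\
\hline
$1$ & $0.375$ & $1.375$ & $1.5$ & $1.5$\\
\hline
$3$ & $0.25$ & $2.25$ & $2.5$ & $3$\\
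\hline
$7$ & $0.15$ & $4.15$ & $4.5$ & $6.6$\\
\hline
\end{tabular}
\end{center}
\end{table}

This does not extend to unequal sources. Call a policy \emph{anonymous} if $\tau$ depends only on $\mathcal C$ and the times of the updates, and not on which sources generated them. The wake-up rules of the N-policy, single-sleep and multi-sleep are all anonymous.

\begin{proposition}
For two sources with weighted AoS penalties, the ratio of the best anonymous cost to $J_1$ can be arbitrarily large.
\end{proposition}
\begin{IEEEproof}
Let $L=0$, $P_{\rm S}=0$ and $\beta\mathcal E=1$. For $0<\epsilon<1$, let $(\lambda_1,w_1)=(1-\epsilon,\epsilon^2)$ and $(\lambda_2,w_2)=(\epsilon,1/\epsilon)$. The first update of a cycle occurs at a time $X$ with mean $1$. It comes from source $2$ with probability $\epsilon$, independently of the merged update times. For an anonymous policy, let $x=\E[(\tau-X)^+]$. By Jensen's inequality, a cycle has mean cost at least $1+x^2/2$, while its mean duration is at most $1+x$. Since $1+x^2/2\ge(\sqrt3-1)(1+x)$, we get $J\ge\sqrt3-1$.

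Now let source $2$ signal at its first update, and let source $1$ stay silent. Then $\tau$ is exponential with rate $\epsilon$, and $J_1\le\epsilon(1+\epsilon^2\E[\tau^2]/2)=2\epsilon$.
\end{IEEEproof}

\section{Conclusion}
We have studied the wake-up of a sleeping server by independent Poisson sources that know only their own AoS, under regular penalties and rounds that do not depend on the updates. An index rule with a common nonincreasing threshold is optimal among all single-signal policies, unless it is best not to sleep at all. The optimal single-signal cost is at most $1.35$ times the full-information optimum, and the worst-case factor with $N$ signals is $1+\Theta(1/N)$. Neither guarantee depends on the number of sources. We have not determined the exact worst case for a single signal, which lies between $2/\sqrt3$ and $1.35$, and we conjecture that it is $2/\sqrt3$. Service whose duration depends on which sources are out of sync, as in the queues of \cite{gh}, is not covered and remains open.

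\begin{thebibliography}{99}
\bibitem{aoi} S. Kaul, R. Yates and M. Gruteser, ``Real-time status: How often should one update?'' in \textit{Proc. IEEE INFOCOM}, 2012.
\bibitem{aos} J. Zhong, R. D. Yates and E. Soljanin, ``Two freshness metrics for local cache refresh,'' in \textit{Proc. IEEE ISIT}, 2018.
\bibitem{wur} R. Piyare, A. L. Murphy, C. Kiraly, P. Tosato and D. Brunelli, ``Ultra low power wake-up radios: A hardware and networking survey,'' \textit{IEEE Commun. Surveys Tuts.}, vol. 19, no. 4, 2017.
\bibitem{hg} J. Huang and J. Gong, ``Age-energy trade-off in status update system with wake-up control,'' arXiv:2305.07221, 2023.
\bibitem{gh} J. Gong and J. Huang, ``Age-energy analysis in multi-source systems with wake-up control and packet management,'' arXiv:2505.16073, 2025.
\bibitem{xu} J. Xu, X. Wu, Q. Huang and P. Sun, ``How should the server sleep? Age-energy tradeoff in sleep-wake server systems,'' arXiv:2204.12020, 2022.
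\bibitem{bedewy} A. M. Bedewy, Y. Sun, R. Singh and N. B. Shroff, ``Low-power status updates via sleep-wake scheduling,'' arXiv:2102.02846, 2021.
\bibitem{stidham} S. Stidham, Jr., ``Cost models for stochastic clearing systems,'' \textit{Oper. Res.}, vol. 25, no. 1, 1977.
\bibitem{crs} Y. S. Chow, H. Robbins and D. Siegmund, \textit{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\bibitem{sun} Y. Sun and B. Cyr, ``Sampling for data freshness optimization: Non-linear age functions,'' \textit{J. Commun. Netw.}, vol. 21, no. 3, 2019.
\bibitem{tv} D. Teneketzis and P. Varaiya, ``The decentralized quickest detection problem,'' \textit{IEEE Trans. Autom. Control}, vol. 29, no. 7, 1984.
\bibitem{meister} D. Meister, F. Aurzada, M. A. Lifshits and F. Allg\"ower, ``Time- versus event-triggered consensus of a single-integrator multi-agent system,'' \textit{Nonlinear Anal. Hybrid Syst.}, Art. no. 101494, 2024.
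\bibitem{cmy} G. Cormode, S. Muthukrishnan and K. Yi, ``Algorithms for distributed functional monitoring,'' in \textit{Proc. ACM-SIAM SODA}, 2008.
\bibitem{chau} C.-K. Chau, M. Khonji and M. Aftab, ``Online algorithms for information aggregation from distributed and correlated sources,'' arXiv:1601.03147, 2016.
\bibitem{dink} W. Dinkelbach, ``On nonlinear fractional programming,'' \textit{Manage. Sci.}, vol. 13, no. 7, 1967.
\bibitem{adsy} S. Agrawal, Y. Ding, A. Saberi and Y. Ye, ``Correlation robust stochastic optimization,'' in \textit{Proc. ACM-SIAM SODA}, 2010.
\bibitem{kingman} J. F. C. Kingman, \textit{Poisson Processes}. Oxford Univ. Press, 1993.
\bibitem{dither} R. M. Gray and T. G. Stockham, ``Dithered quantizers,'' \textit{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
\end{thebibliography}

\end{document}
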